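# Faster exact algorithms for discrete metric labeling on outerplanar graphs and graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each of the $n$ vertices of a graph with nonnegative edge weights must receive one of $p$ colors, chosen from its own list, so that the edges with differently colored ends have minimum total weight. Nicosia and Pacifici solved this problem in $O(np^2)$ time on cacti and in $O(np^{k+1})$ time on graphs of fixed treewidth $k$. We lower both exponents with deterministic algorithms that accept arbitrary real weights, counting additions, subtractions and comparisons at unit cost. For each fixed $k\ge2$ we obtain time $O(np^{k+1-\varepsilon_k})$ with $\varepsilon_k>0$. For $k\geq 3$, recent work yields such a saving only for integer weights of bounded size. We remove this restriction by reducing the real $k$-wise $(\min,+)$ product to the hyperclique listing algorithm of Bringmann and Gorbachev. For cacti, and for all outerplanar graphs, a known subcubic $(\min,+)$ matrix product leads to time $O(np^{1.993})$.

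## 1 Introduction

In a flexible manufacturing system each operation can run on some of the machines only, and a cost is paid whenever a subassembly moves between machines. Nicosia and Pacifici [18] studied the assignment of operations that minimizes this cost, and named it the *Discrete Metric Labeling Problem* (DMLP).

An instance consists of a graph $G=(V,E)$ with $n$ vertices, weights $w(e)\ge0$, colors $C=\{1,\dots,p\}$ with $p\geq2$, and a nonempty list $C_v\subseteq C$ for every vertex. We seek a coloring $\phi$ with $\phi(v)\in C_v$ that minimizes
$$\sum_{uv\in E}w(uv)\,\mathbf 1[\phi(u)\ne\phi(v)].$$
DMLP contains Multiway Cut, so it is NP-hard for $p\ge3$ [13]. If we add an *assignment cost* $c_v(\phi(v))$ for each vertex, we obtain the uniform case of the Metric Labeling Problem of Kleinberg and Tardos [17].

The algorithms of [18] take $O(np)$ time on trees, $O(np^2)$ on cycles and cacti, and $O(nkp^{k+1})$ on partial $k$-trees once an embedding is known. These bounds count operations on weights at unit cost, and hold whatever the weights are. We use the same measure. Our machine is a word RAM with additional registers for real numbers, which can only be added, subtracted and compared.

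The expensive step on partial $k$-trees is a *$k$-wise $(\min,+)$ product*. Bringmann and Slusallek [8] identified its Boolean version as the bottleneck of a similar dynamic program, and related it to finding hypercliques. For $k=2$ it is the usual $(\min,+)$ matrix product, which Alman and Vassilevska Williams [2] recently computed in truly subcubic time. Deterministic algorithms for real matrices [5, 9] and a randomized reduction from real to integer entries [15] are also known. For larger $k$, exhaustive search for hypercliques was beaten in [1, 10, 14].

The work closest to ours is that of Bringmann and Gorbachev [7]. They give a fast listing algorithm for hypercliques and derive a faster $k$-wise $(\min,+)$ product for integer entries on the word RAM [7, Theorem C.1]. Their results on real weights concern triangles, shortest paths and 3SUM. Thus an exponent below $k+1$ for DMLP follows from earlier work when $k=2$, or when the weights are small integers. To our knowledge none was known for $k\ge3$ and unrestricted weights, even with randomization, and no exponent below $2$ was known for cacti. We prove the following.

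1. For every fixed $k\ge2$, DMLP on graphs of treewidth at most $k$ can be solved deterministically in $O(np^{k+1-\varepsilon_k})$ time, with $\varepsilon_k>0$. The bound holds even for arbitrary real vertex and edge cost tables (Theorem 2.9).
2. If real $(\min,+)$ products of order $s$ take $O(s^\mu)$ time, where $2<\mu\le 3$, then DMLP on outerplanar graphs takes $O(np^{\mu-1}\log p)$ time (Theorem 2.5). With [5] this is $O(np^{1.993})$. The general method for treewidth two gives only $O(np^\mu)$.
3. Conversely, time $O(np^\gamma)$ on cacti, with $\gamma\geq1$, would give time $O(s^{\gamma+1}\log 2W)$ for a minimum weight triangle on $s$ vertices with integer weights in $[0,W]$ (Proposition 2.6).

Section 2 treats (*i*) outerplanar graphs, (*ii*) cycles and cacti, and (*iii*) graphs with bounded treewidth. Section 3 contains the algorithm for the real $k$-wise product, on which the last case rests. Section 4 lists some open questions.

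## 2 Polynomial time algorithms

Our algorithms allow real assignment costs $c_v\in\mathbb R^p$. We can then discard the lists by charging a penalty for each color outside $C_v$. It suffices that the penalty exceed twice the sum, over all vertices and edges, of the largest absolute cost each can incur. Hence all costs are finite. We write $[m]=\{1,\dots,m\}$, and $\tilde O$ hides polylogarithmic factors.

### 2.1 DMLP on outerplanar graphs

Write $(A\otimes B)(a,b)=\min_g\{A(a,g)+B(g,b)\}$. Fix $\mu\in(2,3]$ such that this product of two real $s\times s$ matrices can be computed deterministically in $O(s^\mu)$ time. By [5, Theorem 1.1] we may take $\mu=2.9929729$. We may assume that a minimizing index is returned with each entry. Indeed, we can add $g\xi$ to column $g$ of $A$ and carry the positive infinitesimal $\xi$ symbolically through all operations.

Let $G$ be outerplanar, with $n\geq 3$. By adding edges of weight zero, we turn it in linear time into a triangulated polygon with vertices $1,\dots,n$ in cyclic order. For an edge $ij$ with $i<j$, let $H_{ij}(a,b)$ be the least cost of the subgraph induced by $\{i,\dots,j\}$ when $i$ has color $a$ and $j$ has color $b$. The assignment costs of $i$ and $j$ are not included.

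If $j=i+1$, then $H_{ij}(a,b)=w(ij)\mathbf 1[a\ne b]$. Otherwise there is a unique triangle $imj$ with $i<m<j$, and
$$H_{ij}(a,b)=w(ij)\mathbf 1[a\ne b]+\min_g\{H_{im}(a,g)+c_m(g)+H_{mj}(g,b)\}.\tag{1}$$
This recursion defines a binary tree with root $1n$ and $n-1$ leaves. Writing out all its tables would already take order $np^2$ time, so we store them implicitly.

**Definition 2.1** *A* form of rank $\rho$ *for a $p\times p$ matrix $H$ consists of the diagonal of $H$ and $\rho$ pairs of vectors $(u_e,v_e)$ in $\mathbb R^p$ such that*
$$H(a,b)\le\min_e\{u_e(a)+v_e(b)\}$$
*for all $a,b$, with equality whenever $a\ne b$.*

We identify a scalar with the corresponding constant vector. A leaf of weight $w$ has a form with zero diagonal and the single pair $(w,0)$.

**Lemma 2.2** *Let $M$ have a form with pairs $(u_e,v_e)$, and let $H$ have a form with diagonal $h$ and pairs $(u'_f,v'_f)$. For $c\in\mathbb R^p$ and $w\ge0$, put*
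$$M'(a,b)=w\mathbf 1[a\ne b]+\min_g\{M(a,g)+c(g)+H(g,b)\},\qquad z_f=M\otimes(c+u'_f).$$
*Then*
$$M'(a,b)-w\mathbf 1[a\ne b]=\min\Big\{M(a,b)+c(b)+h(b),\ \min_f\{z_f(a)+v'_f(b)\}\Big\},\tag{2}$$
*and $M'$ has a form whose pairs are all the $(u_e,\,v_e+c+h+w)$ and all the $(z_f,\,v'_f+w)$.*

**Proof.** The entry $H(g,b)$ is the least of the numbers $u'_f(g)+v'_f(b)$ and, if $g=b$, the number $h(b)$. Substituting this and exchanging the minima gives (2). For $a\ne b$, replacing $M(a,b)$ by $\min_e\{u_e(a)+v_e(b)\}$ gives the equality required by Definition 2.1. For $a=b$ the same replacement cannot decrease the right side of (2), and neither can adding $w\ge0$. □

**Example 2.3** *Take a triangle with $w(12)=2$, $w(23)=3$, $w(13)=1$, three colors, and $c_2=(0,4,5)$. Lemma 2.2 gives $z_1=(3,5,5)$. So $H_{13}$ has diagonal $(0,4,5)$ and the pairs $((2,2,2),(1,5,6))$ and $((3,5,5),(1,1,1))$. For instance, $H_{13}(2,3)=\min\{2+6,\,5+1\}=6$.*

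The costly part of Lemma 2.2 is the computation of the vectors $z_f$. We batch this work, in the manner of dynamic algorithms with lookahead [19]. Consider a $p\times p$ matrix $B$, initially $+\infty$. An *insertion* of a pair $(u,v)$ replaces every $B(a,b)$ by $\min\{B(a,b),u(a)+v(b)\}$. A *query* with a vector $z$ asks for $B\otimes z$ or for $B^{\mathsf T}\otimes z$, with minimizing indices.

**Lemma 2.4** *Consider a sequence of $L$ operations that starts with an insertion. Suppose that all queries are known in advance, while each inserted pair is revealed only after the preceding queries are answered. The sequence can be processed in $O(Lp^{\mu-1})$ time.*

**Proof.** We keep a tentative answer for each query. First consider a block of $s\le p$ consecutive operations, and the effect of its insertions on its own queries. Process its first half recursively. The pairs inserted in that half are now known. Let them form the columns of $U$ and the rows of $V$.

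Let the columns of $Z$ be the vectors of the queries $B\otimes z$ in the second half. The effect of the first half on these queries is $U\otimes(V\otimes Z)$. This takes $O(p/s)$ square products of order $s$, and the transposed queries are handled likewise. Update the tentative answers, and process the second half recursively. The time satisfies $T(s)=2T(s/2)+O(ps^{\mu-1})$ and $T(1)=O(p)$. Since $\mu>2$, we get $T(s)=O(ps^{\mu-1})\subseteq O(sp^{\mu-1})$.

This settles the case $L\le p$. If $L>p$, cut the sequence into $O(L/p)$ blocks of at most $p$ operations, and store $B$ explicitly between blocks. Two products of order $p$ give the effect of all earlier blocks on the queries of the next one. One more product updates $B$ at the end of that block. □

The *size* of a node of the recursion tree is its number of leaves. At each inner node call a child of largest size *heavy* and the other child *light*. The links to heavy children split the tree into *heavy paths* [20]. We process a path once forms are available for all light children attached to it.

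Along the path we keep the diagonal $d$ of the current table, two offset vectors $x,y$, and a matrix $B$ as in Lemma 2.4. The pairs of the current form are $(u+x,v+y)$, where $(u,v)$ ranges over the pairs inserted in $B$.

1. At the leaf, of weight $w$, set $d=x=y=0$ and insert $(w,0)$.
2. Move to the parent, with $c$ and $w$ as in (1). Suppose that the light child is the right one, with diagonal $h$ and pairs $(u'_f,v'_f)$. (Otherwise transpose the following steps.)

   (a) For each $f$ make one query, and take the coordinatewise minimum
   $$z_f=\min\{d+c+u'_f,\ x+B\otimes(y+c+u'_f)\}.$$

   (b) Update $d$ by (2), and replace $y$ by $y+c+h+w$.

   (c) For each $f$ insert $(z_f-x,\ v'_f+w-y)$.
3. Repeat Step 2 up to the top of the path, and write out the form. If its rank $\rho$ exceeds $p$, compute its matrix $H$ with $\lceil\rho/p\rceil$ products. Then replace its pairs by the $p$ pairs
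   $$u_e(a)=(\max H-\min H)\,\mathbf 1[a\ne e],\qquad v_e(b)=H(e,b).$$

**Theorem 2.5** *DMLP on outerplanar graphs, with nonnegative real weights and real assignment costs, can be solved deterministically in $O(np^{\mu-1}\log p)$ time. In particular, it can be solved in $O(np^{1.993})$ time.*

**Proof.** By Definition 2.1, Step 2(a) computes the vectors $z_f$ of Lemma 2.2. Steps 2(b) and 2(c) then produce the form described in that lemma. The new pairs in Step 3 satisfy $\min_e\{u_e(a)+v_e(b)\}=H(a,b)$. So all forms are correct. By induction, the form output at the top of a path has rank at most $\min\{\text{size},p\}$.

The offsets depend only on the input and on the diagonals of the light children. Hence all queries of a path can be prepared before it is processed, and Lemma 2.4 applies. If the light children of the path have total rank $L$, the path takes $O((L+1)p^{\mu-1})$ time, including Step 3.

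The size at least doubles from a light child to its parent. Each leaf therefore belongs to $O(\log p)$ light children of size at most $p$, and these have total rank $O(n\log p)$. Fewer than $n/p$ nodes have two children of size greater than $p$, so the other light children have total rank at most $n$. There are $n-1$ paths, and the time bound follows.

It remains to find a coloring. We minimize $c_1(a)+H_{1n}(a,b)+c_n(b)$ by treating the diagonal and each pair separately, in $O(np)$ time. We then descend the tree, knowing at each node the colors $a,b$ and the value $M'(a,b)$. If some $f$ attains the minimum in (2), give the middle vertex a color $g$ attaining $z_f(a)$. Otherwise give it $g=b$. In both cases $g$ is optimal in (1). The value at the light child is read from its form, and the value at the heavy child follows by subtraction. The descent takes time proportional to the total rank of the light children. □

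### 2.2 DMLP on cycles and cacti

Cycles and cacti are outerplanar, so Theorem 2.5 improves the bound $O(np^2)$ of [18] for both. We next show that one cycle with pendant edges already encodes the minimum weight triangle problem.

**Proposition 2.6** *Let $A_1,A_2,A_3$ be $s\times s$ matrices with integer entries in $[0,W]$, where $s\ge2$ and $W\ge1$ are integers. In $O(s^2\log 2W)$ time one can build an instance of DMLP, without assignment costs, on a cactus with $O(s\log 2W)$ vertices and $2s+1$ colors, whose optimum is*
$$(4s+20)W+\min_{i,l,j}\{A_1(i,l)+A_2(l,j)+A_3(j,i)\}.$$

**Proof.** We first allow assignment costs. Take a cycle $v_0,v_1,\dots,v_{2s}=v_0$ whose edges $e_t=v_{t-1}v_t$ have weight $10W$. The colors are $1,\dots,s$ and $1',\dots,s'$. Vertex $v_0$ accepts the unprimed colors, $v_s$ the primed ones, and the other vertices all of them. For $i,j,l\in[s]$ put
$$\pi_l(i)=A_1(i,l),\quad \pi_l(j')=-A_2(l,j),\quad \pi_{s+l}(j')=W\mathbf 1[j\ne l],\quad \pi_{s+l}(i)=-A_3(l,i).$$
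Let $c_{v_t}=2W+\pi_{t+1}-\pi_t$, with indices modulo $2s$. These costs are integers in $[0,4W]$.

A coloring $\phi$ costs $4sW$, plus the amount $10W+\pi_t(\phi(v_{t-1}))-\pi_t(\phi(v_t))\ge8W$ for each bichromatic edge $e_t$. Each half of the cycle contains such an edge. If there are exactly two, say $e_l$ and $e_{s+h}$, then two colors $i,j'$ are used, and these edges contribute
$$20W+A_1(i,l)+A_2(l,j)+W\mathbf 1[j\ne h]+A_3(h,i).$$
All choices of $i,j,l,h$ occur. The best $h$ is $j$, and it gives at most $23W$. Three or more bichromatic edges contribute at least $24W$. The optimum is therefore as stated.

To remove the assignment costs, introduce one new color, forbidden on the cycle. For each cycle vertex $v$ and each bit position $\beta$, attach a leaf by an edge of weight $2^\beta$. Its list contains the new color and all colors $a$ for which bit $\beta$ of $c_v(a)$ is zero. When $v$ has color $a$, the least total cost of its pendant edges is $c_v(a)$. □

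In particular, extending the $O(np)$ bound for trees to cacti would find minimum weight triangles, with polynomially bounded integer weights, in nearly quadratic time.

### 2.3 DMLP on graphs with bounded treewidth

From now on $k\ge2$ is fixed, and implied constants may depend on it. For a tuple $x$, let $x_{-j}$ be the tuple obtained by deleting coordinate $j$.

**Definition 2.7** *The* $k$-wise $(\min,+)$ product *of tables $A_1,\dots,A_k:[p]^k\to\mathbb R$ is the table*
$$A(z)=\min_{y\in[p]}\sum_{j=1}^kA_j(z_{-j},y),\qquad z\in[p]^k.$$

Section 3 proves the next statement. The constant $\lambda_k>0$ is the saving for hyperclique listing recalled in Theorem 3.1.

**Theorem 2.8** *For every fixed $k\ge2$, the $k$-wise $(\min,+)$ product of real tables can be computed deterministically in $O(p^{k+1-\varepsilon_k})$ time, where $\varepsilon_k=\lambda_k/54^{k+1}$.*

We insert this product in the elimination procedure of [3, 18]. Each edge may now have an arbitrary real $p\times p$ cost table. From a tree decomposition [6] we obtain, in $O(n)$ time, a chordal supergraph of $G$ and an ordering in which the later neighbors $K(v)$ of each vertex $v$ form a clique of size at most $k$. The *scope* of a table is the set of vertices on whose colors it depends.

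1. Start with one cost table for each vertex and each edge of $G$.
2. Take the vertices $v$ in order. Remove all tables whose scope contains $v$. Replace them by one table with scope $K(v)$: the minimum of their sum over the color of $v$.
3. Take the vertices in reverse order. Give each a color that attains its minimum in Step 2, for the colors already assigned to $K(v)$.

**Theorem 2.9** *For every fixed $k\ge2$, DMLP on graphs of treewidth at most $k$ can be solved deterministically in $O(np^{k+1-\varepsilon_k})$ time. The same holds with arbitrary real vertex and edge cost tables, and hence for Metric Labeling with any metric.*

**Proof.** Every scope is a clique of at most $k$ remaining vertices. So the tables removed at $v$ have their scopes in $K(v)\cup\{v\}$. Step 2 is therefore well defined and preserves the minimum of the sum of all tables. Step 3 attains that minimum.

There are $O(n)$ tables in all, and each is removed at most once. If $|K(v)|<k$, direct evaluation costs $O(p^k)$ per removed table. If $K(v)=\{u_1,\dots,u_k\}$, each removed scope contains $v$ and so misses some $u_j$. Add that table into $A_j$, in $O(p^k)$ time. The new table is the $k$-wise product of $A_1,\dots,A_k$, and Theorem 2.8 applies. Step 3 costs $O(p)$ per table. □

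## 3 An enumeration scheme for the $k$-wise product

We first minimize over a few values of $y$, called *pivots*. This gives an upper bound on each $A(z)$ that few pairs $(z,y)$ improve. We then enclose the improving pairs in a small set with a simple Boolean description, and enumerate that set by the following result. A *hyperclique* in a $k$-uniform hypergraph is here a set of $k+1$ vertices whose $k$-subsets are all hyperedges.

**Theorem 3.1** (Bringmann and Gorbachev [7, Theorem 1.6]) *For every $k\ge2$ there is $\lambda_k\in(0,1]$ with the following property. The hypercliques of a $k$-uniform $(k+1)$-partite hypergraph with $N$ vertices per part can be listed deterministically in $\tilde O(N^{k+1-\lambda_k}+T)$ time, where $T$ is their number.*

Comparing two candidates by rearranging their difference is Fredman's trick [16]. It is combined with sampled pivots in [11, 15], and real matrix products are reduced to triangle listing in [7, Appendix D]. For $k=2$ the difference has two terms, and sorting determines its sign. For $k\ge3$ it has $k$ terms, and sorting no longer suffices. We approximate its sign by recursion on the number of coordinates. We also work in boxes with rapidly decreasing sides, which leaves enough time to choose all pivots deterministically.

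Fix an integer $N\geq 2$. Put $m_j=N^{3^{k+1-j}}$ for $1\le j\le k+1$, and $X_r=[m_1]\times\dots\times[m_r]$, where $X_0$ is a single point. Then $m_{k+1}=N$ and
$$m_r^3\,|X_{r-2}|=|X_{r-1}|\qquad(2\le r\le k+1).\tag{3}$$
We write $\Pr(S)=|S|/|X_r|$ for $S\subseteq X_r$.

**Definition 3.2** *A* face sum *on $X_r$ is a function $F(x)=\sum_{j=1}^ra_j(x_{-j})$, given by real tables $a_j$. A* cell *of $X_r$ is a set with indicator $\prod_{j=1}^rP_j(x_{-j})$, given by $0/1$ tables $P_j$.*

Cells are the cylinder intersections of [4]. A face sum or a cell occupies $O(|X_{r-1}|)$ space, since $m_r$ is the shortest side. The intersection of two cells is a cell. On $X_1$, a face sum is constant and a cell is either empty or everything.

In our application all accuracy parameters are $p^{O(1)}$. The density estimates below are then rationals with a common denominator $p^{O(1)}$ in each call, so arithmetic on them takes constant time.

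### 3.1 Estimating the density of a cell

We use a standard greedy substitute for random sampling, known in one version as kernel herding [12]. Inner products and norms refer to the uniform probability measure.

**Lemma 3.3** *Let $v_1,\dots,v_m$ be $0/1$ functions on a finite set, with average $\bar v$. Suppose that we know each $\langle v_s,v_{s'}\rangle$ to within $1/t$. In $O(m^2+tm)$ time we can find indices $s_1,\dots,s_t$, possibly repeated, such that*
$$\Big\|\frac1t\sum_{i=1}^tv_{s_i}-\bar v\Big\|^2\le\frac5t.$$

**Proof.** From each entry of the matrix of estimates subtract its row mean and its column mean, and add the overall mean. The resulting matrix $h$ has zero row sums, and $h(s,s')$ is within $4/t$ of $\langle v_s-\bar v,v_{s'}-\bar v\rangle$. Because the row sums vanish, we can choose each $s_i$ in turn so that $\sum_{i'<i}h(s_{i'},s_i)\le0$. Since $\|v_s-\bar v\|\le1$, expanding the square gives
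$$\Big\|\sum_i(v_{s_i}-\bar v)\Big\|^2\le t+t(t-1)\frac4t\le5t.\qquad\square$$

**Lemma 3.4** *Let $1\le r\le k+1$, and let $q\ge5$ be an integer. For a cell $K$ of $X_r$, we can estimate $\Pr(K)$ to within $1/q$ deterministically in $O(q^{3^{r-1}}|X_{r-1}|)$ time.*

**Proof.** The case $r=1$ is immediate. For $r\ge2$ and $y\in[m_r]$, define $v_y(z)=\prod_{j<r}P_j(z_{-j},y)$ on $X_{r-1}$. Then $\Pr(K)=\langle P_r,\bar v\rangle$.

Each product $v_yv_{y'}$ is the indicator of a cell of $X_{r-1}$. Put $t=q^3$, and estimate all $m_r^2$ inner products to within $1/t$ by induction. By (3) this takes $O(q^{3^{r-1}}|X_{r-1}|)$ time. Apply Lemma 3.3 and return $\langle P_r,\frac1t\sum_iv_{s_i}\rangle$, which takes $O(t|X_{r-1}|)$ further time. By the Cauchy–Schwarz inequality the error is at most $\sqrt{5/t}\le1/q$. □

### 3.2 Covering the solutions of an inequality

Let $F$ be a face sum on $X_r$, with $r\ge2$. Each $z\in X_{r-1}$ defines a strict total order on $[m_r]$: we put $y\prec_zs$ if $F(z,y)<F(z,s)$, or if these values are equal and $y<s$. For $R\subseteq[m_r]$, a *gap* is an interval of this order that contains no element of $R$. Let $\gamma_R(z)$ be the largest size of a gap, divided by $m_r$.

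**Lemma 3.5** *Let $1\le r\le k+1$, let $q\ge1000$ be an integer, and let $F$ be a face sum on $X_r$. Let $S$ be either $\{F<0\}$ or $\{F\le0\}$. In $O(q^{18^r}|X_{r-1}|)$ time we can deterministically compute:*

(*i*) *if $r\ge2$, a nonempty set $R\subseteq[m_r]$ with $|R|\le q^4$ such that the average of $\gamma_R$ over $X_{r-1}$ is at most $1/(2q)$;*

(*ii*) *at most $q^{6^{r-1}-1}$ disjoint cells whose union $W$ satisfies $S\subseteq W$ and $\Pr(W\setminus S)\le1/q$.*

**Proof.** We use induction on $r$. For $r=1$ the set $S$ is itself a cell. Let $r\ge2$, and put $m=m_r$, $t=q^4$ and $D=q^{6^{r-1}-6}$.

*Comparisons.* For $y,s\in[m]$ let $S_{ys}=\{z:y\prec_zs\}$. The table $a_r$ cancels in the difference
$$F(z,y)-F(z,s)=\sum_{j<r}\big(a_j(z_{-j},y)-a_j(z_{-j},s)\big),$$
which is therefore a face sum on $X_{r-1}$. The set $S_{ys}$ is where this sum is nonpositive if $y<s$, and where it is negative if $y\ge s$. Apply the induction hypothesis with parameter $q^6$ to every pair $y,s$. We obtain sets $W_{ys}\supseteq S_{ys}$ with
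$$\Pr(W_{ys}\setminus S_{ys})\le q^{-6}.\tag{4}$$
After padding with empty cells, $W_{ys}$ is a disjoint union of cells $K_{ys}^1,\dots,K_{ys}^D$.

*Pivots.* If $m\le t$, take $R=[m]$. Otherwise define $v_s(z,y)=\mathbf 1[y\prec_zs]$ on $X_r$, so that
$$\langle v_s,v_{s'}\rangle=\frac1m\sum_y\Pr(S_{ys}\cap S_{ys'}).$$
By (4), replacing $S_{ys}\cap S_{ys'}$ with $W_{ys}\cap W_{ys'}$ changes its density by at most $2q^{-6}\le1/(2t)$. The latter set is a disjoint union of $D^2$ cells. Estimate the density of each to within $1/(2tD^2)$ by Lemma 3.4. We now know every inner product to within $1/t$. Let $s_1,\dots,s_t$ be given by Lemma 3.3, and let $R$ be the set of these indices.

Put $v^*=\frac1t\sum_iv_{s_i}$ and
$$\Delta(z)=\frac1m\sum_y\big(v^*(z,y)-\bar v(z,y)\big)^2.$$
The average of $\Delta$ is at most $5/t$. On a gap of size $\ell\ge1$, the function $v^*(z,\cdot)$ is constant, while $\bar v(z,\cdot)$ takes $\ell$ consecutive multiples of $1/m$. The squared distances of these multiples from any constant sum to at least $\ell(\ell^2-1)/(12m^2)$. Hence $\Delta(z)\ge(\ell-1)^3/(12m^3)$, and
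$$\gamma_R(z)\le\frac1m+(12\Delta(z))^{1/3}.$$
By concavity, and since $m>t$, the average of $\gamma_R$ is at most
$$\frac1t+\Big(\frac{60}t\Big)^{1/3}\le5q^{-4/3}\le\frac1{2q}.$$
This proves (*i*).

*The cover.* For each $z$, the set $\{y:(z,y)\in S\}$ is an initial segment of $\prec_z$. Let $\sigma(z)$ be the $\prec_z$-first element of $R$ outside this segment, or $\bot$ if there is none. Let $W$ be the union of the sets
$$\{(z,y):\sigma(z)=\bot\}\quad\text{and}\quad\{(z,y):\sigma(z)=s,\ z\in K_{ys}^i\}\qquad(s\in R,\ i\in[D]).$$
These sets are disjoint. Each is a cell of $X_r$: the condition on $\sigma(z)$ does not involve $y$, and the $j$-th condition defining $K_{ys}^i$ involves only $z_{-j}$ and $y$. Their number is at most $1+tD\le q^{6^{r-1}-1}$.

If $(z,y)\in S$ and $\sigma(z)=s\ne\bot$, then $y\prec_zs$ and so $z\in W_{ys}$. Thus $S\subseteq W$. A point $(z,y)$ of $W\setminus S$ is of one of two kinds.

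- Either $\sigma(z)=\bot$ or $y\prec_z\sigma(z)$. For fixed $z$ these values of $y$ form a gap. By (*i*), such points have density at most $1/(2q)$.
- We have $z\in W_{ys}\setminus S_{ys}$ for $s=\sigma(z)\in R$. By (4), summed over $R$, such points have density at most $tq^{-6}\le1/(2q)$.

This proves (*ii*).

*Running time.* By (3), the $m^2$ recursive calls and the preparation of their inputs take $O(q^{6\cdot18^{r-1}}|X_{r-1}|)$ time. There are at most $m^3D^2$ calls to Lemma 3.4, all on $X_{r-1}$. Since $2tD^2\le q^{2\cdot6^{r-1}}$, equation (3) bounds their total cost by
$$O\big(q^{2\cdot6^{r-1}(1+3^{r-2})}|X_{r-1}|\big).$$
Running Lemma 3.3, computing $\sigma$ and writing the cells take $O(tD|X_{r-1}|)$ time. Each of these exponents of $q$ is at most $18^r$. □

### 3.3 Computing the product

**Proof of Theorem 2.8.** Put
$$N=\lfloor p^{1/3^k}\rfloor,\qquad q=\big\lfloor N^{\lambda_k/(18^{k+1}+1)}\big\rfloor.$$
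If $q<1000$, then $p$ is bounded by a constant and we evaluate the product directly. Otherwise, since $m_j\le p$, we can cover coordinate $j$ by $\lceil p/m_j\rceil$ possibly overlapping intervals of length $m_j$. This covers $[p]^{k+1}$ by copies of $X=X_{k+1}$ of total volume $O(p^{k+1})$.

In each copy $f(z,y)=\sum_jA_j(z_{-j},y)$ is a face sum. It suffices to find $\min_yf(z,y)$ for all $z\in X_k$ in each copy, and then take the least value over the copies. We proceed as follows.

1. Apply Lemma 3.5(*i*) to $f$, and compute $U(z)=\min_{s\in R}f(z,s)$ for every $z$.
2. The function $F(z,y)=f(z,y)-U(z)$ is again a face sum. Apply Lemma 3.5(*ii*) to obtain $W\supseteq\{F<0\}$.
3. Enumerate $W$. For each of its points $(z,y)$, replace $U(z)$ by $\min\{U(z),f(z,y)\}$.

Every pair that improves on Step 1 belongs to $W$, so the result is correct. For fixed $z$, the improving values of $y$ precede all pivots and hence lie in one gap. Consequently $\Pr(W)\le1/(2q)+1/q$.

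Steps 1 and 2 take $O(q^{18^{k+1}}|X|/N)$ time. For Step 3, split $X$ into $|X|/N^{k+1}$ cubes of side $N$. Within one cube, a cell is the set of hypercliques of the $(k+1)$-partite hypergraph whose hyperedges are the tuples $x_{-j}$ with $P_j(x_{-j})=1$. This hypergraph can be built in $O(N^k)$ time. Apply Theorem 3.1 to each cell in each cube. The cells are disjoint, so the total output is $|W|$.

As $\lambda_k\le1$, the time for one copy of $X$ is
$$\tilde O\Big(|X|\Big(\frac{q^{18^{k+1}}}{N^{\lambda_k}}+\frac1q\Big)\Big)=\tilde O(|X|/q).$$
The whole product thus takes $\tilde O(p^{k+1}/q)$ time, where $q=\Omega\big(p^{\lambda_k/(3^k(18^{k+1}+1))}\big)$. The strict inequality $3^k(18^{k+1}+1)<54^{k+1}$ absorbs the logarithmic factors. □

## 4 Conclusions

For every fixed treewidth $k\ge2$, DMLP can be solved deterministically with a number of operations that is linear in $n$, polynomially smaller than $np^{k+1}$ in its dependence on $p$, and independent of the weights. On cacti and all other outerplanar graphs, the dependence on $p$ is truly subquadratic. The gains are asymptotic: the constants $\varepsilon_k$ are very small, and we have not tried to optimize them. Three questions remain.

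1. Can the factor $54^{k+1}$ between $\lambda_k$ and $\varepsilon_k$ be replaced by a polynomial in $k$?
2. Does the exponent of $p$ on outerplanar graphs match the exponent of minimum weight triangle minus one?
3. Which larger classes of graphs admit time $O(np^{2-\varepsilon})$ for some $\varepsilon>0$?
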